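# The Exact Robustness Threshold for Low-Rank plus Sparse Recovery with General Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $\alpha$-incoherent rank-$r$ matrix and a sparse matrix, with a $\beta$-fraction of nonzero entries per row and column, from a general loss. Suppose the loss has restricted curvatures $\mu_1,\mu_2$ in the two components and interaction coefficient $\omega$. We show that hard thresholding with one correction term converges linearly from zero whenever $4\alpha\beta r\,\omega^2<\mu_1\mu_2$, and that this boundary is exact for the class of losses considered. For losses that are restricted strongly convex in the sum of the components, it equals the identifiability limit $\beta=1/(4\alpha r)$, however ill-conditioned the loss is. The result strengthens the main theorem of Zhang, Wang and Gu (2017) under their own conditions. It removes their limit on the total number of corruptions, their signal-to-noise requirement, and all dependence on the condition number of the low-rank matrix. This answers their question on $O(1/r)$ robustness for general losses.

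## 1 Introduction

Robust PCA, robust matrix sensing and their generalized linear variants all ask for a rank-$r$ matrix $X^*\in\mathbb R^{d_1\times d_2}$ and an $s$-sparse matrix $S^*$, given a loss $\mathcal L_n$ built from data. The two components can be distinguished only under further assumptions. The standard ones are that $X^*$ is $\alpha$-incoherent and that $S^*$ fills at most a $\beta$-fraction of each row and column.

Zhang, Wang and Gu (2017), henceforth ZWG, analyzed this problem for a general loss. They assume restricted strong convexity and smoothness in each component, with constants $(\bar\mu_1,L_1)$ and $(\bar\mu_2,L_2)$. They also assume a *structural Lipschitz gradient condition* with a small constant $K$. With $\kappa$ the condition number of $X^*$, their main result (Theorem 4.9) requires

$$\beta\le \frac{c}{\alpha r\kappa},\qquad s\le \frac{c\,d_1d_2}{\alpha^2r^2\kappa^2}.\tag{1.1}$$

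It further requires noise that is small relative to $\sigma_r(X^*)$, and its initialization needs $L_1/\bar\mu_1<6$, $L_2/\bar\mu_2<4/3$ and $\bar\mu_1\ge1/3$. The second inequality in (1.1) limits the overall corrupted fraction to $O(1/r^2)$. ZWG ask whether $O(1/r)$ is possible for general losses.

We replace all of these requirements by the single inequality

$$2\sqrt{\alpha\beta r}+K<\sqrt{\bar\mu_1\bar\mu_2}.\tag{1.2}$$

Our contributions are as follows.

- **Global convergence up to an explicit threshold.** Under a curvature condition weaker than that of ZWG, our algorithm converges linearly from zero if $4\alpha\beta r\,\omega^2<\mu_1\mu_2$. Neither its rate nor its statistical error involves $\kappa$. The condition admits correlated designs and nonlinear links, for which the structural Lipschitz condition generally fails.
- **A matching lower bound.** Beyond the threshold, two different pairs $(X^*,S^*)$ can satisfy all our conditions for the same noiseless loss.
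- **A correction that cancels the interaction of the components.** It is built from a separation map whose stability constant is arbitrarily close to the optimal value $(1-4\alpha\beta r)^{-1/2}$. At a fixed distance from the threshold, this map costs $d_1d_2\,\mathrm{poly}(\alpha r\log d)$. A second, elementary correction covers $\beta\le c/(\alpha r)$, with $c$ depending on the constants of the loss.

**Notation.** Let $d=\max\{d_1,d_2\}$. For a matrix $A$, $\|A\|_{2,\infty}$ is the largest row norm and $\|A\|_{\infty,\infty}$ is the largest absolute entry. The matrix $A_\Omega$ agrees with $A$ on $\Omega$ and vanishes elsewhere, and $\mathrm{SVD}_k(A)$ is a best approximation of rank at most $k$. Pairs $Z=(X,S)$ carry the norm $\|Z\|^2=\|X\|_F^2+\|S\|_F^2$. We write $Z^*=(X^*,S^*)$, $M^*=X^*+S^*$ and $\Delta=(\Delta_X,\Delta_S)=Z-Z^*$.

## 2 Related Work

For robust PCA, a corruption fraction $c/(\alpha r)$ is tolerated by convex programs (Hsu et al., 2011; Chen et al., 2013) and by nonconvex methods (Netrapalli et al., 2014; Cherapanamjeri et al., 2017). These analyses rely on direct observation of matrix entries.

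For more general observations, Agarwal et al. (2012) and Thompson (2023) study convex estimators under a spikiness bound, which leaves an error term even without noise. Garber et al. (2018) treat losses that are strongly convex in $X+S$ as an optimization problem, without a recovery claim.

The closest recovery results after ZWG are the following three.

- Tanner and Vary (2020) consider linear measurements with small restricted isometry constants and $s=O(d_1d_2/(\alpha r)^2)$.
- Cai et al. (2022) cover generalized linear tensor models with entrywise losses, assuming bounded spikiness and a warm start.
- Chai and Fan (2024) obtain a $\kappa$-free error for least squares under restricted strong convexity when $s=O(d/(\alpha r^3))$. Their estimator is the global minimizer of a nonconvex program.

Our proofs borrow several ideas. Thresholding at an enlarged level to accommodate ill-conditioned losses is due to Jain et al. (2014), and Lemma A.2 is a relative concavity bound in the sense of Liu and Barber (2020). The clipping step adapts the scaled projection of Tong et al. (2021). Converting an identifiability proof into a moment relaxation follows the sum-of-squares method (Hopkins and Li, 2018; Kothari et al., 2018). The variance term in our relaxation is modeled on the classical proofs of Kirszbraun's extension theorem (see Minty, 1970). Random splitting into submatrices was used by Mackey et al. (2015).

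## 3 The Proposed Algorithm

Let $X^*=U^*\Sigma^*V^{*\top}$ be a rank-$r$ SVD with

$$\|U^*\|_{2,\infty}^2\le\alpha r/d_1,\qquad \|V^*\|_{2,\infty}^2\le\alpha r/d_2.$$

For an integer $k\ge1$, let $\mathcal K_k$ be the set of matrices with at most $ks$ nonzero entries in total, at most $k\lfloor\beta d_2\rfloor$ per row, and at most $k\lfloor\beta d_1\rfloor$ per column. We assume $S^*\in\mathcal K_1$ and $s,\beta d_1,\beta d_2\ge1$. Put

$$\theta=\alpha\beta r,\qquad \mathcal M_k=\{(X,S):\operatorname{rank}X\le kr,\ S\in\mathcal K_k\}.$$

Note that $\mathcal M_k+\mathcal M_l\subseteq\mathcal M_{k+l}$. We allow any differentiable loss $\mathcal L_n(X,S)$. If it depends only on $X+S$, as in ZWG, we call it a *loss of the sum*.

We use a greedy thresholding operator $\mathcal G_k$. It scans the positions of $A$ in order of decreasing $|A_{ij}|$ and accepts a position whenever the three limits defining $\mathcal K_k$ allow it. It returns $A_\Omega$, where $\Omega$ is the accepted set.

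---

**Algorithm 1** Corrected Hard Thresholding

**Input:** loss $\mathcal L_n$; step size $\eta$; level $N$; weight $\omega$; corrector $B$; number of iterations $T$.

$X^0=S^0=0$

**for** $t=0,\dots,T-1$ **do**

$\quad X^{t+1}=\mathrm{SVD}_{Nr}\big(X^t-\eta\nabla_X\mathcal L_n(Z^t)\big)$

$\quad S^{t+1}=\mathcal G_N\big(S^t-\eta\nabla_S\mathcal L_n(Z^t)-\eta\omega B(Z^t)\big)$

**end for**

**Output:** $Z^T=(X^T,S^T)$

---

A loss of the sum is flat along directions with $\Delta_X=-\Delta_S$. The corrector supplies the missing curvature and vanishes at $Z^*$. We give two constructions. The parameters $\rho\in(0,1)$ and $\lambda>0$ are fixed in Section 4.

**Clipping corrector.** Let $X=U\Sigma V^\top$ be a compact SVD. Define $\widetilde U$ row by row as

$$\widetilde U_{i,*}=\operatorname*{argmin}_{\|u\|_2^2\le\alpha r/d_1}\|(u-U_{i,*})\Sigma\|_2,$$

and define $\widetilde V$ in the same way with $d_2$. Each row requires one scalar root search. Set

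$$B_{\rm clip}(X,S)=2\big(\widetilde U\Sigma\widetilde V^\top-X\big).\tag{3.1}$$

**Semidefinite corrector.** Suppose $4\theta<\rho^2$. For $\ell=1,2$ put

$$\varepsilon=\frac{\rho^2-4\theta}{5},\quad m=\Big\lceil\frac{10\alpha r\log(2d)}{\varepsilon^2}\Big\rceil,\quad g_\ell=\max\Big\{1,\Big\lfloor \frac{d_\ell}{m}\Big\rfloor\Big\},\quad a_\ell=\frac{\alpha r g_\ell}{(1-\varepsilon)d_\ell},\quad k_\ell=\frac{\rho^2}{4a_\ell}.$$

Before the first iteration, assign the rows independently and uniformly to $g_1$ groups, and the columns to $g_2$ groups. On each resulting block $I\times J$, introduce matrices of indeterminates $\mathsf X,\mathsf S,\mathsf W$ indexed by $I\times J$, and symmetric ones $\mathsf P,\mathsf Q$ indexed by $I\times I$ and $J\times J$. Consider the constraints

$$\mathsf P^2=\mathsf P,\quad \mathsf Q^2=\mathsf Q,\quad \mathsf{PX}=\mathsf X=\mathsf{XQ},\quad \mathsf W_{ij}^2=\mathsf W_{ij},\quad \mathsf W_{ij}\mathsf S_{ij}=\mathsf S_{ij},\tag{3.2}$$

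$$\mathsf P_{ii}\le a_1,\quad \mathsf Q_{jj}\le a_2,\quad \textstyle\sum_i\mathsf W_{ij}\le k_1,\quad \sum_j\mathsf W_{ij}\le k_2.\tag{3.3}$$

A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most 8, with $\widetilde{\mathbb E}1=1$, such that

$$\widetilde{\mathbb E}[p^2]\ge0,\qquad \widetilde{\mathbb E}[hp]=0,\qquad \widetilde{\mathbb E}[gp^2]\ge0.$$

These must hold for every equation $h=0$ in (3.2), every inequality $g\ge0$ in (3.3), and every polynomial $p$ for which the degree stays at most 8. We also bound the absolute value of $\widetilde{\mathbb E}$ on each monomial by $\zeta^8$, where $\zeta\ge\max\{1,\lambda\|X^*\|_{\infty,\infty},\|S^*\|_{\infty,\infty}\}$ is any a priori bound. The resulting set is compact and is described by linear matrix inequalities.

Write $\operatorname{Var}(\mathsf S)=\widetilde{\mathbb E}\|\mathsf S\|_F^2-\|\widetilde{\mathbb E}\mathsf S\|_F^2$. Given $Y\in\mathbb R^{d_1\times d_2}$, minimize

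$$\mathcal J(\widetilde{\mathbb E})=\widetilde{\mathbb E}\|\mathsf X+\mathsf S-Y_{I,J}\|_F^2-(1-\rho^2)\operatorname{Var}(\mathsf S).\tag{3.4}$$

The objective is a convex quadratic function of $\widetilde{\mathbb E}$, so this is a semidefinite program. Let $\varphi(Y)$ be the matrix whose blocks are the optimal means $\widetilde{\mathbb E}\mathsf S$, and set

$$B_{\rm sdp}(X,S)=\frac{2(1-\rho^2)}{\lambda}\big(S-\varphi(\lambda X+S)\big).\tag{3.5}$$

As is customary, we treat SVDs and convex programs as solved exactly. We suppress logarithms of $\zeta$ and of the numerical precision in running times.

## 4 Main Theory

For a pair of matrices $G$, let $\|G\|_{[k]}=\sup\{\langle G,D\rangle:D\in\mathcal M_k,\ \|D\|\le1\}$. The next two conditions are required for all $Z\in\mathcal M_N$ with $\|Z-Z^*\|\le R$, where $R=\infty$ is allowed.

**Condition 4.1** (Coupled Curvature). There are $\mu_1,\mu_2>0$ and $\omega\ge\sqrt{\mu_1\mu_2}$ such that

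$$\langle\nabla\mathcal L_n(Z)-\nabla\mathcal L_n(Z^*),\Delta\rangle\ge\mu_1\|\Delta_X\|_F^2+\mu_2\|\Delta_S\|_F^2+2\omega\langle\Delta_X,\Delta_S\rangle.$$

**Condition 4.2** (Restricted Lipschitz Gradient). $\|\nabla\mathcal L_n(Z)-\nabla\mathcal L_n(Z^*)\|_{[2N+1]}\le L\|\Delta\|$.

Both conditions compare $Z$ only with $Z^*$, so the loss need not be convex. For a loss of the sum and $N\ge2$, the requirement $\omega\ge\sqrt{\mu_1\mu_2}$ is automatic. Indeed, taking $\Delta_X=-\Delta_S$ with a single nonzero entry gives $2\omega\ge\mu_1+\mu_2$.

We measure noise by $\xi=\|\nabla\mathcal L_n(Z^*)\|_{[N+1]}$. In terms of the quantities $\epsilon_1=\|\nabla_X\mathcal L_n(Z^*)\|_2$ and $\epsilon_2=\|\nabla_S\mathcal L_n(Z^*)\|_{\infty,\infty}$ that ZWG control, Hölder's inequality gives

$$\xi^2\le(N+1)(r\epsilon_1^2+s\epsilon_2^2).\tag{4.1}$$

### 4.1 Results for the Generic Model

Fix any $\rho$ with $0<\rho<\sqrt{\mu_1\mu_2}/\omega$, and define

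$$\lambda=\rho\sqrt{\frac{\mu_1}{\mu_2}},\qquad \mu_0=\Big(1-\frac{\omega\rho}{\sqrt{\mu_1\mu_2}}\Big)\min\{\mu_1,\mu_2\},\qquad L_0=L+4\omega\Big(1+\frac1\lambda\Big),$$

$$\delta=\mu_0^2/L_0^2,\qquad \eta=\mu_0/L_0^2,\qquad N=1+\lceil16/\delta^2\rceil.$$

These numbers depend only on $\mu_1,\mu_2,\omega,L$ and $\rho$.

**Theorem 4.3.** Suppose Conditions 4.1 and 4.2 hold with $R\ge\max\{\|Z^*\|,4\xi/\mu_0\}$. Assume one of the following:

(i) $4\alpha\beta r<\rho^2$ and $B=B_{\rm sdp}$;

(ii) $9(2N+1)\alpha\beta r\le\rho^2$ and $B=B_{\rm clip}$.

Then the iterates of Algorithm 1 satisfy

$$\|Z^t-Z^*\|\le(1-\delta/4)^t\,\|Z^*\|+\frac{4\xi}{\mu_0}\qquad\text{for all }t\ge0.\tag{4.2}$$

In case (i) this holds with probability at least $1-d^{-3}$ over the partition. Case (ii) is deterministic. A value of $\rho$ satisfying (i) exists exactly when

$$4\alpha\beta r\,\omega^2<\mu_1\mu_2.\tag{4.3}$$

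Case (i) rests on the following property of $\varphi$.

**Theorem 4.4** (Separation). Let $4\theta<\rho^2<1$. With probability at least $1-d^{-3}$, every block has at most $4m$ rows and $4m$ columns, and

$$\|\varphi(Y)-S^*\|_F\le\frac{\|Y-\lambda X^*-S^*\|_F}{\sqrt{1-\rho^2}}\qquad\text{for all }Y.$$

On this event, evaluating $\varphi$ costs $d_1d_2\,\mathrm{poly}(m)$.

The value of the constant matters. A separation map with stability constant $C$ corresponds to $\rho^2=1-C^{-2}$, and our argument can use it only if $\omega\rho<\sqrt{\mu_1\mu_2}$. The next theorem shows that both this constant and (4.3) are sharp.

**Theorem 4.5** (Lower Bounds). Let $d_1=d_2=d$ and $\theta\le1/4$. Suppose that $d/(\alpha r)$ is an even integer, $\beta d$ is an integer, and $s\ge\beta d^2/(\alpha r)$. Call $(X,S)$ admissible if $X$ is $\alpha$-incoherent with rank $r$ and condition number 1, and $S\in\mathcal K_1$.

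(a) If $4\theta\omega^2>\mu_1\mu_2$, there are two distinct admissible pairs and one quadratic loss $\mathcal L_n(X,S)$ that satisfies Conditions 4.1 and 4.2 at both pairs. This holds with $\xi=0$, $R=\infty$, every $N$, and an $L$ depending only on $\mu_1,\mu_2,\omega,\theta$.

(b) If $\theta=1/4$, two distinct admissible pairs have the same sum.

(c) If $\theta<1/4$ and a map $\phi$ satisfies $\|\phi(Y)-S\|_F\le C\|Y-X-S\|_F$ for all $Y$ and all admissible pairs, then $C\ge(1-4\theta)^{-1/2}$.

**Remark 4.6.** Suppose a loss of the sum is restricted strongly convex in $X+S$, so that the left side of Condition 4.1 is at least $\mu\|\Delta_X+\Delta_S\|_F^2$. Then $\mu_1=\mu_2=\omega=\mu$, and (4.3) reads $\beta<1/(4\alpha r)$ for every value of $L/\mu$. By part (b), no method based on observations of $M^*$ can reach $\beta=1/(4\alpha r)$.

We now return to the setting of ZWG. Their Conditions 4.2–4.4 concern a loss of the sum, matrices $X$ of rank at most $\widetilde r$, and matrices $S$ with at most $\widetilde s$ nonzero entries. Here $\widetilde r/r$ and $\widetilde s/s$ are sufficiently large constants. The conditions are:

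- **(Z1)** For fixed $S$, the Bregman divergence of $\mathcal L_n(\cdot+S)$ between $X$ and $X'$ lies between $\frac{\bar\mu_1}2\|X-X'\|_F^2$ and $\frac{L_1}2\|X-X'\|_F^2$.
- **(Z2)** The same holds in $S$ for fixed $X$, with constants $\bar\mu_2,L_2$.
- **(Z3)** For some $K<1$,
$$|\langle\nabla\mathcal L_n(X^*+S)-\nabla\mathcal L_n(M^*)-\Delta_S,\,X\rangle|\le K\|\Delta_S\|_F\|X\|_F,$$
$$|\langle\nabla\mathcal L_n(X+S^*)-\nabla\mathcal L_n(M^*)-\Delta_X,\,S\rangle|\le K\|\Delta_X\|_F\|S\|_F.$$

**Theorem 4.7.** Assume (1.2), and set

$$\omega=1,\qquad \mu_i=\bar\mu_i\big(1-K/\sqrt{\bar\mu_1\bar\mu_2}\big),\qquad L=\max\{L_1,L_2\}+2.$$

Choose $\rho\in(2\sqrt\theta,\sqrt{\bar\mu_1\bar\mu_2}-K)$, and suppose (Z1)–(Z3) hold with $\widetilde r\ge(3N+1)r$ and $\widetilde s\ge(3N+1)s$. Then, with probability at least $1-d^{-3}$, Algorithm 1 with $B_{\rm sdp}$ satisfies

$$\|Z^t-Z^*\|\le(1-\delta/4)^t\|Z^*\|+\frac{4\sqrt{N+1}}{\mu_0}\sqrt{r\epsilon_1^2+s\epsilon_2^2}.$$

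If $9(2N+1)\theta\le\rho^2$, the same bound holds deterministically with $B_{\rm clip}$.

Table 1: Guarantees under (Z1)–(Z3). The constants of the loss and the margin in (1.2) are held fixed in the $O(\cdot)$ terms.

| | ZWG, Theorem 4.9 | Theorem 4.7 |
|---|---|---|
| Fraction per row and column | $\beta\le c/(\alpha r\kappa)$ | $\beta<(\sqrt{\bar\mu_1\bar\mu_2}-K)^2/(4\alpha r)$ |
| Further limit on $s$ | $c\,d_1d_2/(\alpha r\kappa)^2$ | none |
| $L_1/\bar\mu_1$ and $L_2/\bar\mu_2$ | below $6$ and $4/3$ | arbitrary |
| Noise level | small relative to $\sigma_r(X^*)$ | arbitrary |
| Iterations to halve the optimization error | $O(\kappa)$ | $O(1)$ |
| Bound on $\lVert S-S^*\rVert_F^2$ | $O(\kappa(r\epsilon_1^2+s\epsilon_2^2))$ | $O(r\epsilon_1^2+s\epsilon_2^2)$ |

**Remark 4.8.** Testing (Z2) and (Z3) on a single entry gives $L_2\ge1-K$. The initialization assumptions of ZWG therefore imply $\sqrt{\bar\mu_1\bar\mu_2}\ge\frac12\sqrt{1-K}$. In their regime with $K\le1/10$, inequality (1.2) thus holds for all $\beta\le1/(30\alpha r)$.

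**Remark 4.9.** The pair $(\mathrm{SVD}_r(X^T),\mathcal G_1(S^T))$ lies in $\mathcal M_1$, and its error is at most three times that of $Z^T$ (see Section B.2).

### 4.2 Results for Specific Models

Let $\mathfrak d=r(d_1+d_2)+s\log(ed_1d_2/s)$. In both corollaries, Algorithm 1 uses $B_{\rm sdp}$ and the parameters given in Appendix D.

**Robust Matrix Sensing.** We observe $y_i=f(\langle A_i,M^*\rangle)+e_i$ for $i\le n$. The vectors $\mathrm{vec}(A_i)$ are i.i.d. $N(0,\Gamma)$ with $\gamma I\preceq\Gamma\preceq I$ and $\gamma>0$. Given the design, the $e_i$ are independent, centered and $\nu$-sub-Gaussian. The link $f=\psi'$ is nondecreasing and 1-Lipschitz. Its slope is at least $b>0$ on $[-24R,24R]$, where $R=\|Z^*\|+\nu$. We use the loss

$$\mathcal L_n(M)=\frac1n\sum_{i=1}^n\big(\psi(\langle A_i,M\rangle)-y_i\langle A_i,M\rangle\big).$$

This includes least squares, where $b=1$, and logistic regression.

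**Corollary 4.10.** Let $\theta<1/4$. There is a constant $C$, depending only on $b$, $\gamma$ and $1-4\theta$, such that if $n\ge C\mathfrak d$, then with probability at least $1-d^{-3}-6e^{-\mathfrak d}$,

$$\|Z^t-Z^*\|\le(1-1/C)^t\|Z^*\|+C\nu\sqrt{\mathfrak d/n}\qquad\text{for all }t.$$

**Robust PCA.** Let $\mathcal L_n(M)=\sum_{i,j}\ell_{ij}(M_{ij})$ with $0<b\le\ell_{ij}''\le1$. Suppose the scores $\ell_{ij}'(M^*_{ij})$ are independent, centered and $\nu$-sub-Gaussian. Weighted least squares is one example.

**Corollary 4.11.** Let $\theta<1/4$. There is a constant $C$, depending only on $b$ and $1-4\theta$, such that with probability at least $1-d^{-3}-2e^{-\mathfrak d}$,

$$\|Z^t-Z^*\|\le(1-1/C)^t\|Z^*\|+C\nu\sqrt{\mathfrak d}\qquad\text{for all }t.$$

**Remark 4.12.** Condition (Z3) forces the curvature along every single entry to lie in $[1-K,1+K]$. For small $K$, it therefore excludes markedly unequal weights or design variances. Both corollaries allow them with no loss of robustness.

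## 5 Conclusions

One correction term makes hard thresholding globally convergent for general losses up to the boundary $4\alpha\beta r\,\omega^2=\mu_1\mu_2$. Three limitations remain.

1. The loss in Theorem 4.5(a) depends on $X$ and $S$ separately. Among losses of the sum, we prove sharpness only when $\omega^2=\mu_1\mu_2$. We do not claim that (1.2) is necessary for every value of its constants.
2. The level $N$ grows like $(L_0/\mu_0)^4$, each iteration uses a truncated SVD, and the polynomial in Theorem 4.4 has high degree. Reaching the threshold without semidefinite programs is open.
3. Entrywise subsampling is not covered. An unobserved entry has zero curvature, which violates Condition 4.1, as it does (Z2).

## A Proof of the Main Theory

Theorem 4.4 is proved in Appendix C. Whenever $B=B_{\rm sdp}$, we work on its event.

### A.1 Proof of Theorem 4.3

We need two lemmas, both proved in Appendix B. The first says that the corrector cancels the interaction term in Condition 4.1.

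**Lemma A.1.** In either case of Theorem 4.3, all $Z\in\mathcal M_N$ and $D\in\mathcal K_{2N+1}$ satisfy

$$\langle B(Z),\Delta_S\rangle+2\langle\Delta_X,\Delta_S\rangle\ge-\lambda\|\Delta_X\|_F^2-\frac{\rho^2}{\lambda}\|\Delta_S\|_F^2,\tag{A.1}$$

$$|\langle B(Z),D\rangle|\le4(1+1/\lambda)\|\Delta\|\,\|D\|_F.\tag{A.2}$$

The second says that, relative to $Z^*$, thresholding behaves almost like a convex projection.

**Lemma A.2.** Let $A=(A_X,A_S)$ be any pair, and let $Z^+=(\mathrm{SVD}_{Nr}(A_X),\mathcal G_N(A_S))$. Then

$$\langle Z^+-A,Z^+-Z^*\rangle\le\frac{\|Z^+-Z^*\|^2}{\sqrt{N-1}}.$$

*Proof of Theorem 4.3.* Let $Z\in\mathcal M_N$ be an iterate with $\|\Delta\|\le R$. Let $Z^+$ be the next iterate, and put $\Delta^+=Z^+-Z^*$. Define

$$G=\nabla\mathcal L_n(Z)-\nabla\mathcal L_n(Z^*)+(0,\omega B(Z)).$$

Adding $\omega$ times (A.1) to Condition 4.1 gives

$$\langle G,\Delta\rangle\ge(\mu_1-\omega\lambda)\|\Delta_X\|_F^2+\Big(\mu_2-\frac{\omega\rho^2}{\lambda}\Big)\|\Delta_S\|_F^2\ge\mu_0\|\Delta\|^2.$$

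Condition 4.2 and (A.2) give $\|G\|_{[2N+1]}\le L_0\|\Delta\|$.

Let $\widehat G$ be the orthogonal projection of $G$ onto $\operatorname{span}\{\Delta,\Delta^+\}$. Every element of this span is a linear combination of $Z$, $Z^+$ and $Z^*$, so it lies in $\mathcal M_{2N+1}$. Hence $\|\widehat G\|\le L_0\|\Delta\|$, and

$$\|\Delta-\eta\widehat G\|^2\le(1-2\eta\mu_0+\eta^2L_0^2)\|\Delta\|^2=(1-\delta)\|\Delta\|^2.$$

Apply Lemma A.2 to $A=Z-\eta G-\eta\nabla\mathcal L_n(Z^*)$. Since $(N-1)^{-1/2}\le\delta/4$,

$$(1-\delta/4)\|\Delta^+\|^2\le\langle A-Z^*,\Delta^+\rangle=\langle\Delta-\eta\widehat G,\Delta^+\rangle-\eta\langle\nabla\mathcal L_n(Z^*),\Delta^+\rangle.$$

As $\Delta^+\in\mathcal M_{N+1}$, it follows that

$$(1-\delta/4)\|\Delta^+\|\le(1-\delta/2)\|\Delta\|+\eta\xi.$$

Put $e_*=4\xi/\mu_0$, so that $\eta\xi=\delta e_*/4$. The last inequality becomes

$$\|\Delta^+\|-e_*\le\frac{1-\delta/2}{1-\delta/4}\,\big(\|\Delta\|-e_*\big).$$

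The ratio lies in $(0,1-\delta/4]$. By induction, every iterate has error at most $\max\{\|Z^*\|,e_*\}\le R$, and (4.2) holds. ∎

### A.2 Proof of Theorem 4.5

Let $q=d/(\alpha r)$ and $k=\beta d=\theta q$. Let $X_1$ be block diagonal with $r$ all-ones blocks of size $q\times q$, padded with zeros. Obtain $X_2$ by replacing the first block with $vv^\top$, where $v$ has $q/2$ entries $+1$ followed by $q/2$ entries $-1$. Both matrices are $\alpha$-incoherent and have $r$ nonzero singular values, all equal to $q$.

The difference $D_X=X_1-X_2$ equals 2 on two squares of side $q/2$ and vanishes elsewhere. These squares share no row or column. Since $2k\le q/2$, we can choose disjoint sets $\Omega_1,\Omega_2$, each consisting of $k$ cyclic diagonals in each square. For $z>0$, let $S_1=-z\mathbf 1_{\Omega_1}$ and $S_2=z\mathbf 1_{\Omega_2}$. Both pairs $Z_i=(X_i,S_i)$ are admissible. With $D_S=S_1-S_2$,

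$$\|D_X\|_F^2=2q^2,\qquad \|D_S\|_F^2=2kqz^2,\qquad \langle D_X,D_S\rangle=-4kqz=-2\sqrt\theta\,\|D_X\|_F\|D_S\|_F.$$

(a) Let $H_0$ be the self-adjoint operator whose quadratic form is the right side of Condition 4.1. Choose $z$ so that $\mu_1\|D_X\|_F^2=\mu_2\|D_S\|_F^2$, and let $D=(D_X,D_S)$. Then

$$\langle D,H_0D\rangle=2\mu_1\|D_X\|_F^2\Big(1-\frac{2\omega\sqrt\theta}{\sqrt{\mu_1\mu_2}}\Big)<0.$$

Define

$$H=H_0-\frac{(H_0D)(H_0D)^\top}{\langle D,H_0D\rangle}.$$

Then $H\succeq H_0$ and $HD=0$. The norm of $H$ is at most $\|H_0\|+\|H_0\|^2\|D\|^2/|\langle D,H_0D\rangle|$, which depends only on $\mu_1,\mu_2,\omega,\theta$. The loss $\frac12\langle Z-Z_1,H(Z-Z_1)\rangle$ has gradient $H(Z-Z_1)=H(Z-Z_2)$, so it has all the stated properties.

(b) Here $\Omega_1\cup\Omega_2$ fills both squares, and $z=2$ gives $D_X+D_S=0$.

(c) Take $z=q/(2k)$. Then $\|D_X+D_S\|_F^2=(1-4\theta)\|D_S\|_F^2$. Let $Y$ be the midpoint of $X_1+S_1$ and $X_2+S_2$. Applying the assumed bound to both pairs gives $\|D_S\|_F\le C\|D_X+D_S\|_F$. ∎

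### A.3 Proof of Theorem 4.7

By Theorem 4.3 and (4.1), it suffices to verify Conditions 4.1 and 4.2 with $R=\infty$. Let $G=\nabla\mathcal L_n(X+S)-\nabla\mathcal L_n(M^*)$. Inserting the point $X^*+S$ and using (Z1) and (Z3), we get

$$\langle G,\Delta_X\rangle\ge\bar\mu_1\|\Delta_X\|_F^2+\langle\Delta_X,\Delta_S\rangle-K\|\Delta_X\|_F\|\Delta_S\|_F.$$

Inserting $X+S^*$ instead gives the symmetric bound for $\langle G,\Delta_S\rangle$. Add the two bounds and use

$$2\sqrt{\bar\mu_1\bar\mu_2}\,\|\Delta_X\|_F\|\Delta_S\|_F\le\bar\mu_1\|\Delta_X\|_F^2+\bar\mu_2\|\Delta_S\|_F^2.$$

This yields Condition 4.1 with $\omega=1$ and $\sqrt{\mu_1\mu_2}=\sqrt{\bar\mu_1\bar\mu_2}-K$.

Next let $F=\mathcal L_n(\cdot+S)$, and let $D$ have rank at most $(2N+1)r$. Then $X-D$ has rank at most $\widetilde r$, and (Z1) gives

$$F(X^*)+\langle\nabla F(X^*),\Delta_X-D\rangle\le F(X-D)\le F(X)-\langle\nabla F(X),D\rangle+\tfrac{L_1}2\|D\|_F^2.$$

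Using (Z1) once more, we obtain $\langle\nabla F(X)-\nabla F(X^*),D\rangle\le\frac{L_1}2(\|\Delta_X\|_F^2+\|D\|_F^2)$. Rescaling $D$ improves the right side to $L_1\|\Delta_X\|_F\|D\|_F$. Together with (Z3), this gives

$$\langle G,D\rangle\le\big(L_1\|\Delta_X\|_F+2\|\Delta_S\|_F\big)\|D\|_F.$$

The symmetric bound holds for $D\in\mathcal K_{2N+1}$. Condition 4.2 follows from the Cauchy–Schwarz inequality. ∎

## B Proofs of Technical Lemmas in Appendix A

### B.1 Proof of Lemma A.1

*Case (i).* Write $\varphi=\varphi(\lambda X+S)$. Theorem 4.4 gives

$$(1-\rho^2)\|\varphi-S^*\|_F^2\le\|\lambda\Delta_X+\Delta_S\|_F^2.$$

Moreover, $2\langle S-\varphi,\Delta_S\rangle=\|\Delta_S\|_F^2+\|S-\varphi\|_F^2-\|\varphi-S^*\|_F^2$. Therefore

$$\lambda\langle B(Z),\Delta_S\rangle\ge(1-\rho^2)\|\Delta_S\|_F^2-\|\lambda\Delta_X+\Delta_S\|_F^2.$$

Expanding the square gives (A.1). The triangle inequality gives $\|B(Z)\|_F\le\frac2\lambda(\|\Delta_S\|_F+\|\lambda\Delta_X+\Delta_S\|_F)$, which implies (A.2).

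*Case (ii).* Let $P^*=U^*U^{*\top}$, $Q^*=V^*V^{*\top}$ and $\widetilde X=\widetilde U\Sigma\widetilde V^\top$. The rows of $P^*$ and of $P^*U$ have squared norm at most $\alpha r/d_1$. The projection defining $\widetilde U$ therefore fixes the rows of $P^*U$. It is also nonexpansive in the norm $u\mapsto\|u\Sigma\|_2$. Hence

$$\|(\widetilde U-P^*U)\Sigma\|_F\le\|(U-P^*U)\Sigma\|_F=\|(I-P^*)X\|_F\le\|\Delta_X\|_F.$$

The same bound holds for $(\widetilde V-Q^*V)\Sigma$. Now write

$$\widetilde X-X^*=\big[(\widetilde U-P^*U)\Sigma\big]\widetilde V^\top+(P^*U)\big[(\widetilde V-Q^*V)\Sigma\big]^\top+P^*\big[\Delta_XQ^*\big].$$

Let $\Omega$ be the support of a matrix in $\mathcal K_k$. For any factors $E,F$, the Cauchy–Schwarz inequality on each entry gives

$$\|(EF^\top)_\Omega\|_F^2\le k\beta\min\big\{d_2\|E\|_F^2\|F\|_{2,\infty}^2,\ d_1\|E\|_{2,\infty}^2\|F\|_F^2\big\}.$$

In each of the three terms above, the bracketed factor has Frobenius norm at most $\|\Delta_X\|_F$, and the other factor obeys the incoherence bound on its rows. Taking $k=2N+1$, we obtain

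$$\|(\widetilde X-X^*)_\Omega\|_F\le3\sqrt{(2N+1)\theta}\,\|\Delta_X\|_F\le\rho\|\Delta_X\|_F.$$

Finally, $B(Z)+2\Delta_X=2(\widetilde X-X^*)$. So the left side of (A.1) is at least $-2\rho\|\Delta_X\|_F\|\Delta_S\|_F$, which proves (A.1). Also $|\langle B(Z),D\rangle|\le2(1+\rho)\|\Delta_X\|_F\|D\|_F$, which proves (A.2). ∎

### B.2 Proof of Lemma A.2

We prove the inequality for each component.

*Low-rank component.* Let $E=A_X-X^+$ and $\sigma=\|E\|_2$. We may assume $\sigma>0$. Then $X^+$ has $Nr$ singular values that are at least $\sigma$. The Eckart–Young theorem gives $\|X^+-X^*\|_F^2\ge(N-1)r\sigma^2$.

Let $\Pi_1,\Pi_2$ project onto the orthogonal complements of the column and row spaces of $X^+$. Then $E=\Pi_1E\Pi_2$, and $\Pi_1(X^*-X^+)\Pi_2=\Pi_1X^*\Pi_2$ has rank at most $r$. Therefore

$$\langle E,X^*-X^+\rangle\le\sigma\sqrt r\,\|X^+-X^*\|_F\le\frac{\|X^+-X^*\|_F^2}{\sqrt{N-1}}.$$

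*Sparse component.* Write $A$ for $A_S$. Let $\Omega$ be the accepted set and $\Omega^*=\operatorname{supp}S^*$. Call each row, each column and the whole matrix a *unit*. Every position of $\Omega^*\setminus\Omega$ was rejected because some unit containing it was already full. Assign the position to one such unit.

Consider a full unit of capacity $Nk$ that contains $j$ positions of $\Omega\cap\Omega^*$. At most $k-j$ positions are assigned to it. It contains $Nk-j\ge N(k-j)$ positions of $\Omega\setminus\Omega^*$, and each of them was scanned before every assigned position. Since each position lies in three units,

$$\|A_{\Omega^*\setminus\Omega}\|_F^2\le\frac3N\|A_{\Omega\setminus\Omega^*}\|_F^2.\tag{B.1}$$

The matrix $S^+-S^*$ equals $A$ on $\Omega\setminus\Omega^*$ and equals $-S^*$ on $\Omega^*\setminus\Omega$. Thus

$$\langle A-S^+,S^*-S^+\rangle=\langle A_{\Omega^*\setminus\Omega},S^*\rangle\le\sqrt{\frac3N}\,\|A_{\Omega\setminus\Omega^*}\|_F\|S^*_{\Omega^*\setminus\Omega}\|_F\le\frac{\sqrt3}{2\sqrt N}\|S^+-S^*\|_F^2.$$

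This proves the lemma. ∎

For Remark 4.9, note that $\mathcal G_1(A)-S^*=(A-S^*)_{\Omega\cup\Omega^*}-A_{\Omega^*\setminus\Omega}$. Inequality (B.1) also holds for $N=1$, so this matrix has norm at most $(1+\sqrt3)\|A-S^*\|_F$. By the triangle inequality, $\mathrm{SVD}_r$ at most doubles the error of the low-rank component.

## C Proof of the Separation Theorem

The first lemma shows that the truth is feasible on every block.

**Lemma C.1.** With probability at least $1-d^{-3}$, every group has at most $4m$ elements, and on every block the system (3.2)–(3.3) has a real solution with $\mathsf X=\lambda X^*_{I,J}$ and $\mathsf S=S^*_{I,J}$.

*Proof.* Let $u=\alpha rg_1/d_1$. We claim that each row group $I$ satisfies

$$U_{I,*}^{*\top}U^*_{I,*}\succeq\frac{1-\varepsilon}{g_1}\mathrm{Id}_r,\qquad \max_j\|S^*_{I,j}\|_0\le\frac{\theta+\varepsilon}{u},\qquad |I|\le\frac{2d_1}{g_1}\le4m.\tag{C.1}$$

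This is immediate if $g_1=1$. Otherwise $u\le\alpha r/m$, so $\pi:=e^{-\varepsilon^2/(2u)}\le(2d)^{-5}$.

We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $v$, whose total mean is $w\,\mathrm{Id}_r$. Its least eigenvalue is below $(1-\varepsilon)w$ with probability at most $re^{-\varepsilon^2w/(2v)}$. Here $v=\alpha r/d_1$ and $w=1/g_1$, so the first claim fails with probability at most $r\pi$.

Each column count is binomial with mean at most $\theta/u$. By Bernstein's inequality, it exceeds $(\theta+\varepsilon)/u$ with probability at most $\pi$. The size $|I|$ is binomial with mean $d_1/g_1\ge1/u$. It exceeds twice its mean with probability at most $e^{-1/(3u)}\le\pi$.

Column groups are treated in the same way. The total failure probability is at most $2d(r+d+1)(2d)^{-5}\le d^{-3}$.

On the good event, let $\mathsf P$ and $\mathsf Q$ be the orthogonal projections onto the column spaces of $U^*_{I,*}$ and $V^*_{J,*}$. Let $\mathsf W$ be the indicator of the support of $S^*_{I,J}$. Then (3.2) holds. By (C.1), $\mathsf P_{ii}\le u/(1-\varepsilon)=a_1$. Since $4(\theta+\varepsilon)=\rho^2-\varepsilon\le\rho^2(1-\varepsilon)$, the column sums of $\mathsf W$ are at most $k_1$. The other two inequalities in (3.3) follow by symmetry. ∎

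The second lemma shows that the objective (3.4) is nonnegative.

**Lemma C.2.** Every pseudo-expectation satisfies $\operatorname{Var}(\mathsf X+\mathsf S)\ge(1-\rho^2)\operatorname{Var}(\mathsf S)$.

*Proof.* Take a second, primed copy of the indeterminates. On polynomials of total degree at most 8, define $\mathbb E_2=\widetilde{\mathbb E}\otimes\widetilde{\mathbb E}$ by multiplying the values of the unprimed and primed parts of each monomial. Its moment and localizing matrices are principal submatrices of Kronecker products of positive semidefinite matrices. Hence $\mathbb E_2$ is a pseudo-expectation for both copies of (3.2)–(3.3).

Write $\equiv$ for equality modulo (3.2) within degree 8, and write $[A]=\mathbb E_2\|A\|_F^2$. Put $D=\mathsf X-\mathsf X'$ and $F=\mathsf S-\mathsf S'$. Then $[D+F]=2\operatorname{Var}(\mathsf X+\mathsf S)$ and $[F]=2\operatorname{Var}(\mathsf S)$.

*Step 1: removing the low-rank part.* If the entries of $A$ have degree at most 2, idempotence gives

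$$[A]=[\mathsf PA]+[(\mathrm{Id}-\mathsf P)A]=[A\mathsf Q']+[A(\mathrm{Id}-\mathsf Q')],$$

and all these terms are nonnegative. Moreover,

$$(\mathrm{Id}-\mathsf P)D(\mathrm{Id}-\mathsf Q')=(\mathsf X-\mathsf{PX})(\mathrm{Id}-\mathsf Q')-(\mathrm{Id}-\mathsf P)(\mathsf X'-\mathsf X'\mathsf Q')\equiv0.$$

Consequently,

$$[D+F]\ge[(\mathrm{Id}-\mathsf P)F(\mathrm{Id}-\mathsf Q')]=[F]-[\mathsf PF]-[(\mathrm{Id}-\mathsf P)F\mathsf Q']\ge[F]-[\mathsf PF]-[F\mathsf Q'].\tag{C.2}$$

*Step 2: bounding the projections of $F$.* Let $f$ be the $j$-th column of $F$, let $p_i$ be the $i$-th column of $\mathsf P$, and put $w_i=1-(1-\mathsf W_{ij})(1-\mathsf W'_{ij})$. Then $w_i^2\equiv w_i$ and $w_if_i\equiv f_i$. Lagrange's identity, here of degree 8, gives

$$\frac12\sum_{i,l}\|w_lf_ip_i-w_if_lp_l\|_2^2\equiv\Big(\sum_lw_l\Big)\sum_i\|f_ip_i\|_2^2-\|\mathsf Pf\|_2^2.$$

Also,

$$2k_1-\sum_lw_l\equiv\Big(k_1-\sum_l\mathsf W_{lj}\Big)+\Big(k_1-\sum_l\mathsf W'_{lj}\Big)+\sum_l(\mathsf W_{lj}\mathsf W'_{lj})^2.$$

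The product of this expression with the square of any quadratic polynomial therefore has nonnegative $\mathbb E_2$-value. Finally, $\|p_i\|_2^2\equiv\mathsf P_{ii}$. Combining these facts,

$$[\mathsf Pf]\le2k_1\sum_i\mathbb E_2\big(f_i^2\,\mathsf P_{ii}\big)\le2k_1a_1[f]=\frac{\rho^2}2[f].$$

Summing over columns gives $[\mathsf PF]\le\frac{\rho^2}2[F]$. The same argument on rows gives $[F\mathsf Q']\le\frac{\rho^2}2[F]$. Substituting both bounds into (C.2) proves the lemma. ∎

*Proof of Theorem 4.4.* Work on the event of Lemma C.1, which does not depend on $Y$. Fix a block, let $\widetilde{\mathbb E}$ minimize (3.4), and put

$$x=\|\widetilde{\mathbb E}\mathsf S-S^*_{I,J}\|_F^2,\qquad y=\|(Y-\lambda X^*-S^*)_{I,J}\|_F^2.$$

The first term of (3.4) is at least $\operatorname{Var}(\mathsf X+\mathsf S)$. Hence $\mathcal J(\widetilde{\mathbb E})\ge0$ by Lemma C.2.

Let $\mathbb E_*$ be evaluation at the solution from Lemma C.1. All coordinates of that solution are bounded by $\zeta$, so $\mathbb E_h=(1-h)\widetilde{\mathbb E}+h\mathbb E_*$ is feasible for $h\in(0,1)$. Under $\mathbb E_h$, the variance of $\mathsf S$ equals $(1-h)\operatorname{Var}(\mathsf S)+h(1-h)x$. By optimality,

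$$\mathcal J(\widetilde{\mathbb E})\le\mathcal J(\mathbb E_h)=(1-h)\mathcal J(\widetilde{\mathbb E})+hy-h(1-h)(1-\rho^2)x.$$

Thus $(1-h)(1-\rho^2)x\le y-\mathcal J(\widetilde{\mathbb E})\le y$. Let $h\to0$ and sum over the blocks to obtain the stated bound. There are at most $d_1d_2$ blocks, and each program has size polynomial in $m$. ∎

## D Proofs for Specific Models

We use two standard facts. In this appendix $C_0$ denotes an absolute constant that may change from line to line.

**Lemma D.1.** Suppose $\langle G,D\rangle$ is centered and $\sigma$-sub-Gaussian for every unit-norm matrix $D$ that has rank at most $kr$ or at most $ks$ nonzero entries. Then, with probability at least $1-2e^{-u^2}$,

$$\|(G,G)\|_{[k]}\le C_0\sigma(\sqrt{k\mathfrak d}+u).$$

*Proof.* The unit matrices of rank at most $kr$ have a $1/4$-net of size at most $36^{(d_1+d_2+1)kr}$ (Candès and Plan, 2011, Lemma 3.1). A difference of two such matrices splits into two orthogonal pieces of rank at most $kr$. The unit $ks$-sparse matrices have a $1/2$-net, built support by support, of size at most $(5ed_1d_2/s)^{ks}$. In each case, the supremum of $\langle G,D\rangle$ is at most twice its maximum over the net. A union bound completes the proof. ∎

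**Lemma D.2** (Liaw et al., 2017; Plan and Vershynin, 2014, Lemma 2.1). Let $\mathbf G$ be a standard Gaussian matrix with $n$ rows. Let $\mathcal T$ be a subset of the ball of radius $\sqrt2$, and let $w=\mathbb E\sup_{x\in\mathcal T}|\langle g,x\rangle|$ for a standard Gaussian vector $g$. With probability at least $1-4e^{-u^2}$, all $x\in\mathcal T$ satisfy

$$\max\Big\{\Big|\frac{\|\mathbf Gx\|_2}{\sqrt n}-\|x\|_2\Big|,\ \Big|\frac{\|\mathbf Gx\|_1}{n}-\sqrt{\frac2\pi}\,\|x\|_2\Big|\Big\}\le\frac{C_0(w+u)}{\sqrt n}.$$

### D.1 Proof of Corollary 4.10

Set

$$\omega=\frac{b\gamma}8,\qquad \mu_1=\mu_2=\omega\,\frac{1+2\sqrt\theta}2,\qquad L=4,\qquad \rho=\frac{1+6\sqrt\theta}4.$$

Then $2\sqrt\theta<\rho<\mu_1/\omega$. These choices fix $N$ independently of $n$.

For $\Delta\in\mathcal M_{2N+1}$, write $v_i=\langle A_i,\Delta_X+\Delta_S\rangle$ and $x=\Gamma^{1/2}\mathrm{vec}(\Delta_X+\Delta_S)$. Let $\mathcal T$ be the set of such $x$ with $\|\Delta\|\le1$. Integrating the tail bound of Lemma D.1 gives $w\le C_0\sqrt{N\mathfrak d}$. Put $\tau=C_0\sqrt{N\mathfrak d/n}$. By Lemma D.2, with probability at least $1-4e^{-\mathfrak d}$, all $\Delta\in\mathcal M_{2N+1}$ satisfy

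$$\frac{\|v\|_2}{\sqrt n}\le\|x\|_2+\tau\|\Delta\|,\qquad \frac{\|v\|_1}n\ge\sqrt{\frac2\pi}\,\|x\|_2-\tau\|\Delta\|.\tag{D.1}$$

For $n\ge C\mathfrak d$, we have $\tau\le1/2$ and $4b\tau^2\le\omega-\mu_1$. In particular, $\|v\|_2\le2\sqrt n\|\Delta\|$. Since $f$ is 1-Lipschitz, Condition 4.2 holds with $L=4$.

Now let $\|\Delta\|\le R$. Call $i$ *good* if $|v_i|\le12R$ and $|\langle A_i,M^*\rangle|\le12R$. Apply the bound $\|v\|_2\le2\sqrt n\|\Delta\|$ to both $\Delta$ and $Z^*$. It shows that at most $n/18$ indices are not good. By the Cauchy–Schwarz inequality and (D.1),

$$\Big(\frac1n\sum_{i\text{ good}}v_i^2\Big)^{1/2}\ge\frac1n\sum_{i\text{ good}}|v_i|\ge\frac{\|v\|_1}n-\frac{\|v\|_2}{4\sqrt n}\ge\frac{\|x\|_2}2-2\tau\|\Delta\|.$$

Every index contributes nonnegatively to the left side of Condition 4.1, and a good index contributes at least $bv_i^2/n$. That side is therefore at least

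$$b\Big(\frac{\|x\|_2^2}8-4\tau^2\|\Delta\|^2\Big)\ge\omega\|\Delta_X+\Delta_S\|_F^2-(\omega-\mu_1)\|\Delta\|^2.$$

This is Condition 4.1.

Finally, the gradient at $M^*$ is $-\frac1n\sum_ie_iA_i$. Conditionally on a design satisfying (D.1), Lemma D.1 applies with $\sigma=2\nu/\sqrt n$. It gives $\xi\le C_0\nu\sqrt{N\mathfrak d/n}$ with probability at least $1-2e^{-\mathfrak d}$. For $n\ge C\mathfrak d$, this implies $4\xi/\mu_0\le\nu\le R$. Theorem 4.3(i) now gives the result. ∎

### D.2 Proof of Corollary 4.11

The loss is $b$-strongly convex and 1-smooth in $X+S$. Hence Conditions 4.1 and 4.2 hold with $\mu_1=\mu_2=\omega=b$, $L=2$ and $R=\infty$. Take $\rho=(1+2\sqrt\theta)/2$. Lemma D.1 gives $\xi\le C_0\nu\sqrt{N\mathfrak d}$ with probability at least $1-2e^{-\mathfrak d}$, and Theorem 4.3(i) applies. ∎
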